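# Answering SPARQL queries modulo RDF Schema with paths: which uses of the vocabulary must be forbidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alkhateeb and Euzenat rewrite SPARQL triple patterns into path expressions that account for the ρdf fragment of RDF Schema and are evaluated in time $O(|G|\,|R|)$. They assume that none of the five ρdf keywords is a subject or an object in the graph $G$. This forbids 210 of the 216 shapes that a triple can have. We determine which of these prohibitions are needed.

If $G$ does not entail the single triple ⟨rdf:type, rdfs:subPropertyOf, rdfs:subPropertyOf⟩, then every nested path expression $R$ with one-variable filters can be evaluated over the closure of $G$ in time $O(|G|\,|R|)$. If, in addition, only keywords are entailed to be subproperties of rdfs:subPropertyOf, then one graph-independent rewriting answers all SPARQL 1.0 queries under set semantics.

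Conversely, if either of these two shapes is allowed, there is no rewriting in first-order logic with unary transitive closure. If the first is allowed, entailment of a triple is equivalent to Dyck reachability up to a logarithmic factor. In that case, any preprocessed graph and path expression that return the entailed subproperty pairs have sizes whose product is nearly quadratic in the worst case.

**Key-words:** RDF Schema – SPARQL – Query rewriting – Nested regular expression – cpSPARQL – Dyck reachability.

## 1 Introduction

An RDF graph stores its schema together with its data. Answering a query modulo RDF Schema (RDFS) means answering it over the closure of the graph under the RDFS rules. Since the closure may be much larger than the graph, it is attractive to rewrite the query so that it finds the implicit triples by following paths.

Pérez, Arenas and Gutierrez [17] did this with nested regular expressions. Alkhateeb and Euzenat [1] extended the approach to cpSPARQL, a fragment of their language CPSPARQL. They rewrite each triple pattern with a constant predicate into a path expression (their Theorem 4), and evaluate an expression $R$ on a graph $G$ in time $O(|G|\,|R|)$ (their Theorem 3).

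The rewriting relies on a standing assumption [1, §3.1]: the graph is *genuine*, that is, the keywords occur only as predicates. This excludes declaring a subproperty of rdf:type or of rdfs:subClassOf. It also excludes the axiomatic triples that give the keywords their domains and ranges. Without the assumption, the closure has polynomial size [12] and ground RDFS entailment is P-hard [8]. These facts do not tell which graphs admit a rewriting, nor which admit linear-time evaluation.

We address both questions for the rules used in [1]. Write sp for rdfs:subPropertyOf, type for rdf:type, and $*$ for any term that is not a keyword. We show that:

- The bound $O(|G|\,|R|)$ holds modulo RDFS whenever $G$ does not entail ⟨type, sp, sp⟩. It holds for all nested expressions with one-variable filters, and the condition is decidable in linear time (Theorem 3). The result extends to the W3C rules for RDFS, datatypes excepted (Proposition 1).
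- If $G$ also entails no triple ⟨$*$, sp, sp⟩, one rewriting into CPSPARQL works for all SPARQL 1.0 queries under set semantics. This second condition can be dropped by first adding at most $|G|$ entailed triples (Theorem 2).
- If either shape is allowed, no rewriting exists in first-order logic with unary transitive closure (Theorem 4). This uses no complexity assumption.
- The triple ⟨type, sp, sp⟩ alone makes entailment as hard as Dyck reachability (Theorem 5). It also forces a nearly quadratic size on every method that preprocesses the graph and then evaluates one path expression (Theorem 6).

Together these results classify every class of graphs defined by forbidding non-genuine shapes in the closure (Theorem 7).

**Outline.** Section 2 presents path expressions and Section 3 the classes of graphs. Section 4 gives the rewriting and the algorithm. Section 5 gives the lower bounds and the classification. Section 6 discusses related work and Section 7 concludes. The proofs are in Appendix A.

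## 2 Querying RDF with paths

### 2.1 RDF graphs

A *graph* is a finite nonempty set of triples of terms. Blank nodes are treated as constants. We allow any term in any position, but our lower bounds use URIs only.

The *keywords* are $K=\{\mathsf{sp},\mathsf{sc},\mathsf{type},\mathsf{dom},\mathsf{range}\}$, and we put $K_0=\{\mathsf{sp},\mathsf{sc},\mathsf{type}\}$. Other terms are *ordinary*. Queries on $G$ are interpreted over the set $V$ consisting of the terms of $G$ and the keywords. In particular, a path of length zero matches a keyword even if it is absent from $G$.

Running times refer to a RAM with terms numbered consecutively. Obtaining such a numbering costs one sort.

### 2.2 Path syntax and semantics

**Definition 1 (Path expression).** The *atoms* are $\mathsf{self}{::}\varphi$, $\mathsf{any}$, $[R]$, $\mathsf{next}{::}[R]$, $\mathsf{edge}{::}[R]$ and $\mathsf{node}{::}[R]$. Here $R$ is an expression and $\varphi$ is a *filter*, that is, a set of terms with a constant-time membership test. *Expressions* are built from atoms by $R^{-1}$, $R/R'$, $R\mid R'$ and $R^*$.

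For a binary relation $R$, let $\operatorname{src}R$ and $\operatorname{tgt}R$ be its sets of first and second components.

**Definition 2 (Path interpretation).** The relation $[\![R]\!]_G\subseteq V^2$, written $R$ when $G$ is clear, is given by

$$
\begin{aligned}
\mathsf{self}{::}\varphi&=\{(x,x):x\in V\cap\varphi\},\qquad \mathsf{any}=V^2,\qquad [R]=\{(x,x):x\in\operatorname{src}R\},\\
\mathsf{next}{::}[R]&=\{(x,y):\langle x,z,y\rangle\in G\text{ for some }z\in\operatorname{src}R\},\\
\mathsf{edge}{::}[R]&=\{(x,y):\langle x,y,z\rangle\in G\text{ for some }z\in\operatorname{src}R\},\\
\mathsf{node}{::}[R]&=\{(x,y):\langle z,x,y\rangle\in G\text{ for some }z\in\operatorname{src}R\}.
\end{aligned}
$$

The four operators denote inverse, composition, union and reflexive transitive closure.

We write $\mathsf{self}$ for the identity, $\mathsf{self}{::}a$ for $\mathsf{self}{::}\{a\}$, and $R^+$ for $R/R^*$. For each axis, $\mathit{axis}$ abbreviates $\mathit{axis}{::}[\mathsf{self}]$ and $\mathit{axis}{::}a$ abbreviates $\mathit{axis}{::}[\mathsf{self}{::}a]$. An expression in brackets is a *test*. A repeated test may be stored once and referenced, and $|R|$ is the size of this representation.

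The language contains the nested regular expressions of [17]. A cpSPARQL constraint $\langle ?x,R,v\rangle$ with filters $\varphi$ on $?x$ and $\varphi'$ on $v$ is the test $[\mathsf{self}{::}\varphi/R/\mathsf{self}{::}\varphi']$. We exclude filters that compare $?x$ with $v$. The filter $?x=v$ already expresses triangle detection, for which no linear-time algorithm is known even without a schema. The atom $\mathsf{any}$ is not in cpSPARQL, and we eliminate it when rewriting SPARQL queries.

The following is essentially the algorithm of [17].

**Lemma 1 (Complexity of path evaluation).** *Given $G$, $R$ and a term $a$, all $b$ with $(a,b)\in[\![R]\!]_G$ can be found in time $O(|G|\,|R|)$.*

## 3 Querying RDF modulo RDF Schema

### 3.1 The closure

**Definition 3 (Closure [1, 16]).** The *closure* $\operatorname{cl}(G)$ is the least superset of $G$ closed under the rules

$$
\begin{array}{ll}
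(1)\ \langle p,\mathsf{sp},q\rangle,\langle q,\mathsf{sp},r\rangle\Rightarrow\langle p,\mathsf{sp},r\rangle &
(2)\ \langle p,\mathsf{sp},q\rangle,\langle x,p,y\rangle\Rightarrow\langle x,q,y\rangle\\
(3)\ \langle a,\mathsf{sc},b\rangle,\langle b,\mathsf{sc},c\rangle\Rightarrow\langle a,\mathsf{sc},c\rangle &
(4)\ \langle a,\mathsf{sc},b\rangle,\langle x,\mathsf{type},a\rangle\Rightarrow\langle x,\mathsf{type},b\rangle\\
(5)\ \langle p,\mathsf{dom},a\rangle,\langle x,p,y\rangle\Rightarrow\langle x,\mathsf{type},a\rangle &
(6)\ \langle p,\mathsf{range},a\rangle,\langle x,p,y\rangle\Rightarrow\langle y,\mathsf{type},a\rangle.
\end{array}
$$

We say that $G$ *entails* the triples of $\operatorname{cl}(G)$. Evaluation *modulo RDFS* is evaluation on $\operatorname{cl}(G)$. *Triple entailment* is the problem of deciding whether a given graph entails a given triple.

### 3.2 Restrictions on the use of the vocabulary

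**Definition 4 (Shape).** The *shape* of a triple is obtained by replacing each ordinary term by $*$. A shape is *genuine* if its subject and object are $*$. A triple or a graph is genuine if it has only genuine shapes.

There are 216 shapes, of which 6 are genuine. A graph is genuine exactly when its closure is.

**Definition 5 (Separated graph, plain graph).** A graph is *separated* if it does not entail $\langle\mathsf{type},\mathsf{sp},\mathsf{sp}\rangle$. It is *plain* if it is separated and entails no triple of shape $\langle *,\mathsf{sp},\mathsf{sp}\rangle$.

**Example 1 (Plain graphs).** The graph

$$\{\langle \mathit{broader},\mathsf{sp},\mathsf{sc}\rangle,\ \langle \mathit{cat},\mathit{broader},\mathit{mammal}\rangle,\ \langle \mathit{tom},\mathsf{type},\mathit{cat}\rangle\}$$

is plain. It entails $\langle \mathit{tom},\mathsf{type},\mathit{mammal}\rangle$, which the rewritings of [1, 17] miss.

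The plain graph $\{\langle a,p,b\rangle,\langle p,\mathsf{dom},c\rangle,\langle\mathsf{type},\mathsf{range},\mathit{Class}\rangle\}$ entails $\langle c,\mathsf{type},\mathit{Class}\rangle$. No sequence of axes leads from $c$ to $\mathit{Class}$. This is why a rewriting into a single expression needs $\mathsf{any}$.

## 4 Paths over separated graphs

### 4.1 The subproperties of sp

**Definition 6 (Hierarchy predicates).** The set $\Pi(G)$ is the least set that contains $\mathsf{sp}$ and satisfies

$$\langle x,q,y\rangle\in G\ \text{ and }\ q,y\in\Pi(G)\ \Longrightarrow\ x\in\Pi(G).$$

There is one Horn clause per triple, so $\Pi(G)$ can be computed in linear time [9]. The $j$-th stage of the induction is $\operatorname{src}\pi_j$, where

$$\pi_0=\mathsf{self}{::}\mathsf{sp},\qquad \pi_{j+1}=[\pi_j]\mid\mathsf{next}{::}[\pi_j]/[\pi_j].$$

### 4.2 From three relations to all expressions

Let $e=(e_{\mathsf{sp}},e_{\mathsf{sc}},e_{\mathsf{type}})$ be three expressions, or three symbols denoting relations on $V$. Put $u=e_{\mathsf{sp}}^*$ and $\mathit{to}(k)=\mathsf{any}/\mathsf{self}{::}k$.

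Let $G[e]$ be the set of triples $\langle x,p,y\rangle$ for which there is $q$ with $(q,p)\in u$ such that either $\langle x,q,y\rangle\in G$, or $q\in K_0$ and $(x,y)\in e_q$.

**Definition 7 (Expansion).** The translation $\tau_e$ fixes $\mathsf{self}{::}\varphi$ and $\mathsf{any}$, and commutes with $[\cdot]$ and the four operators. With $Q=[\tau_e(R)]$, it acts on the axes by

$$
\begin{aligned}
\tau_e(\mathsf{next}{::}[R])&=\mathsf{next}{::}[u/Q]\ \mid\ \textstyle\bigcup_{k\in K_0}[\mathit{to}(k)/u/Q]/e_k,\\
\tau_e(\mathsf{edge}{::}[R])&=\big(\mathsf{edge}{::}[Q]\ \mid\ \textstyle\bigcup_{k\in K_0}[e_k/Q]/\mathit{to}(k)\big)/u,\\
\tau_e(\mathsf{node}{::}[R])&=u^{-1}/\big(\mathsf{node}{::}[Q]\ \mid\ \textstyle\bigcup_{k\in K_0}\mathsf{self}{::}k/\mathsf{any}/Q/e_k\big).
\end{aligned}
$$

**Lemma 2 (Expansion).** *For all $G$ and $R$, $[\![\tau_e(R)]\!]_G=[\![R]\!]_{G[e]}$. For fixed $e$, the translation takes time $O(|R|)$.*

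It remains to choose $e$ so that $G[e]$ is the closure.

### 4.3 Paths for the keywords

**Definition 8 (Keyword paths).** Given an expression $\pi$, put $s=\mathsf{next}{::}[\pi]$ and $u=s^*$. For terms $k,p$, put

$$g(k,p)=[\mathit{to}(k)/u/\mathsf{self}{::}p],\qquad B_p=\mathsf{next}{::}[u/\mathsf{self}{::}p],\qquad F_p=B_p\mid g(\mathsf{sp},p)/s^+.$$

For sets of terms $X,Y$, put

$$
\begin{aligned}
O_X&=(\mathsf{edge}\mid\mathsf{self}{::}X/\mathit{to}(\mathsf{type}))/u, &
I_Y&=(\mathsf{node}^{-1}\mid\mathsf{self}{::}Y/\mathit{to}(\mathsf{type}))/u,\\
L_{X,Y}&=g(\mathsf{type},\mathsf{dom})/O_X\mid g(\mathsf{type},\mathsf{range})/I_Y, &
M_{X,Y}&=F_{\mathsf{type}}\mid O_X/F_{\mathsf{dom}}\mid I_Y/F_{\mathsf{range}},\\
A_{X,Y}&=L_{X,Y}^*/M_{X,Y}, &
W_{X,Y}&=B_{\mathsf{sc}}\mid g(\mathsf{type},\mathsf{sc})/A_{X,Y},\\
T_{X,Y}&=A_{X,Y}/W_{X,Y}^*.
\end{aligned}
$$

Define successively

$$X_1=\operatorname{src}T_{\emptyset,\emptyset},\qquad Y_1=\operatorname{tgt}T_{\emptyset,\emptyset},\qquad Y_2=\operatorname{tgt}T_{X_1,Y_1},\qquad X_2=\operatorname{src}T_{\emptyset,Y_2}.$$

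The *keyword paths* are $e(\pi)=(s^+,\ W_{X_2,Y_2}^+,\ T_{X_2,Y_2})$.

The identity on each of these four sets is a test of the form $[T]$ or $[T^{-1}]$, and alternatives that start with $\mathsf{self}{::}\emptyset$ are omitted. Hence $e(\pi)$ consists of three expressions that depend only on $\pi$.

The guard $g(k,p)$ is the identity if $(k,p)\in u$ and is empty otherwise. The relations $O_X$ and $I_Y$ link a term to the predicates of its outgoing and incoming triples. The sets $X$ and $Y$ stand for the subjects and objects of inferred type triples. They depend on themselves, but we prove that this recursion stops after the three rounds above.

**Theorem 1 (Correctness and completeness of keyword paths).** *Let $\operatorname{src}[\![\pi]\!]_G=\Pi(G)$.*

1. *$G[e(\pi)]\subseteq\operatorname{cl}(G)$, and $G$ entails $\langle p,\mathsf{sp},\mathsf{sp}\rangle$ for every $p\in\Pi(G)\setminus\{\mathsf{sp}\}$.*
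2. *$G$ is separated if and only if $\mathsf{type}\notin\Pi(G)$.*
3. *If $G$ is separated, then $G[e(\pi)]=\operatorname{cl}(G)$, and $G$ entails $\langle p,\mathsf{sp},\mathsf{sp}\rangle$ only for $p\in\Pi(G)$.*

### 4.4 Queries modulo RDFS

Let $\tau=\tau_{e(\pi_3)}$. This translation does not depend on the graph. Let

$$G^+=G\cup\{\langle p,\mathsf{sp},\mathsf{sp}\rangle:p\in\Pi(G)\setminus\{\mathsf{sp}\}\}.$$

A *SPARQL query* is here a SELECT query over AND, UNION, OPT and FILTER, with set semantics, as in [1]. Variables may occur as predicates.

**Theorem 2 (Rewriting modulo RDFS).**

1. *For every expression $R$ and every plain graph $G$, $[\![\tau(R)]\!]_G=[\![R]\!]_{\operatorname{cl}(G)}$.*
2. *Every SPARQL query $Q$ can be translated in linear time into a CPSPARQL query $Q'$, without $\mathsf{any}$, whose answers on each plain graph $G$ are those of $Q$ on $\operatorname{cl}(G)$.*
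3. *Both statements hold for every separated graph $G$ if $\tau(R)$ and $Q'$ are evaluated on $G^+$. Moreover, $|G^+|\le2|G|$.*

**Theorem 3 (Complexity of evaluation modulo RDFS).** *Whether $G$ is separated can be decided in time $O(|G|)$. If it is, then for every expression $R$ and term $a$, all $b$ with $(a,b)\in[\![R]\!]_{\operatorname{cl}(G)}$ can be found in time $O(|G|\,|R|)$.*

The algorithm accepts more rules. Call a rule *unary* if it has one premise, with no repeated variable, and its conclusion uses exactly one variable, taken from the premise. The rules rdfD2, rdfs4a, rdfs4b, rdfs6, rdfs8, rdfs10, rdfs12 and rdfs13 of [11] are unary. With (1)–(6), they are all the RDFS rules except those for datatypes. Any finite set of axiomatic triples can be included in $G$.

**Proposition 1 (Additional rules).** *Fix a finite set $\Sigma$ of unary rules and add its constants to $V$. Theorem 3 remains true when "closure" and "separated" refer to rules (1)–(6) together with $\Sigma$.*

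## 5 On the limits of paths

Let $\mathcal G_*$ be the class of graphs whose entailed non-genuine triples all have shape $\langle *,\mathsf{sp},\mathsf{sp}\rangle$. Let $\mathcal G_{\mathsf{type}}$ be the class of graphs that entail no non-genuine triple other than $\langle\mathsf{type},\mathsf{sp},\mathsf{sp}\rangle$. Each class relaxes genuineness by one shape.

### 5.1 Neither shape can be allowed in a rewriting

View $G$ as a structure with universe $V$, one ternary relation, and filters as unary predicates. A *rewriting of* $\mathsf{sp}$ on a class is a formula that defines $[\![\mathsf{next}{::}\mathsf{sp}]\!]_{\operatorname{cl}(G)}$ in every graph $G$ of the class.

Let $\mathrm{FO(TC^1)}$ be first-order logic with transitive closure over single elements, parameters allowed. The SPARQL operators are first-order, and a star is such a closure. Hence this logic contains our expressions. It also contains the CPSPARQL queries whose filters are Boolean combinations of equalities and one-variable conditions.

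**Theorem 4 (No rewriting).**

1. *On $\mathcal G_*$, $\mathsf{sp}$ has no rewriting in first-order logic with transitive closure of any arity.*
2. *On $\mathcal G_{\mathsf{type}}$, $\mathsf{sp}$ has no rewriting in monadic second-order logic.*

*In particular, it has no $\mathrm{FO(TC^1)}$ rewriting on either class.*

### 5.2 One triple makes entailment context-free

**Problem:** Dyck reachability
**Input:** A directed graph with edge labels ε, "(", ")", "[" and "]", and two vertices $a,b$.
**Question:** Is there a nonempty walk from $a$ to $b$ whose label is balanced?

**Theorem 5 (Equivalence with Dyck reachability).**

1. *Dyck reachability reduces in linear time to triple entailment on $\mathcal G_{\mathsf{type}}$.*
2. *For arbitrary $G$, deciding $(a,b)\in[\![R]\!]_{\operatorname{cl}(G)}$ reduces to Dyck reachability in time $O(N\log N)$, where $N=|G|\,|R|$.*

The product of a fixed pushdown automaton with a word is a Dyck instance of linear size. Extending Theorem 3 to $\mathcal G_{\mathsf{type}}$ would therefore recognise every context-free language in linear time.

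For methods based on paths, there is an unconditional bound. It allows arbitrary preprocessing, new terms, and an expression that depends on the graph.

**Theorem 6 (Cost of preprocessing).** *For infinitely many $m$, there is $G\in\mathcal G_{\mathsf{type}}$ with $m$ triples such that every graph $G'$ and expression $R$ with $[\![R]\!]_{G'}=[\![\mathsf{next}{::}\mathsf{sp}]\!]_{\operatorname{cl}(G)}$ satisfy*

$$|G'|\,|R|=\Omega(m^2/\log^6m).$$

*For every graph with $m$ triples, the product $O(m^2)$ is achievable. For every separated graph, $O(m)$ is achievable.*

### 5.3 The classification

**Theorem 7 (Trichotomy).** *Let $\Phi$ be any set of non-genuine shapes, and let $\mathcal C$ be the class of graphs that entail no triple with a shape in $\Phi$. The following holds on $\mathcal C$.*

| Shapes in $\Phi$ | Rewriting | Evaluation modulo RDFS | Triple entailment |
|---|---|---|---|
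| both ⟨type, sp, sp⟩ and ⟨$*$, sp, sp⟩ | all SPARQL queries, into CPSPARQL | $O(\lvert G\rvert\,\lvert R\rvert)$ | NL-complete |
| ⟨type, sp, sp⟩ but not ⟨$*$, sp, sp⟩ | none for sp in $\mathrm{FO(TC^1)}$ | $O(\lvert G\rvert\,\lvert R\rvert)$ | P-complete |
| not ⟨type, sp, sp⟩ | none for sp in $\mathrm{FO(TC^1)}$ | equivalent to Dyck reachability, as in Theorem 5 | P-complete |

The other 208 shapes play no role. In the last two rows, P-completeness also excludes a rewriting into any language with data complexity in NL, unless NL = P.

## 6 Related work

The closest results are those of [1] and [17]. On genuine graphs, our keyword paths reduce to their expressions for sp, sc and type. Muñoz, Pérez and Gutierrez [16] introduced ρdf and obtained an $O(n\log n)$ bound for ground entailment when keywords occur only as predicates. Theorem 3 improves on this in the class of graphs and of queries. The missing logarithm is only due to our numbering of terms.

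Bischof, Krötzsch, Polleres and Rudolph [3] give schema-independent rewritings into SPARQL 1.1 for OWL QL, where the schema vocabulary cannot itself be constrained. The reformulations of [4, 10] depend on the schema and produce unions of conjunctive queries.

For unrestricted graphs, ter Horst [12] proved polynomial bounds, and de Bruijn and Heymans [8] proved that ground RDFS entailment is P-hard. We do not claim P-hardness as new. We include the reduction from path systems only to check that it stays within $\mathcal G_*$. We know of no earlier work that singles out ⟨type, sp, sp⟩ or gives the classification above.

The proofs borrow several techniques. Encoding linear equations to bound quantifier depth goes back to Immerman [13], and was developed in [2, 5]. Lemma 3 below is the Wronskian bound of Chattopadhyay, Grenet, Koiran, Portier and Strozecki [6]. The edge count in Theorem 6 is Nechiporuk's argument for rectifier networks (see [14]). Representing recursive calls by brackets is standard in program analysis [18].

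## 7 Conclusion

Genuineness is much stronger than what paths require. Excluding two shapes from the closure suffices for rewriting, and neither exclusion can be dropped. Excluding one triple suffices for evaluation in time $O(|G|\,|R|)$, and allowing it brings the full difficulty of Dyck reachability.

The classification is proved for rules (1)–(6). For the larger W3C rule set, we have extended only the evaluation algorithm. We have not optimised the constants, which are large once $\mathsf{any}$ is eliminated.

## A Proofs

### A.1 Evaluation and expansion

**Proof of Lemma 1.** Push inverses down to the atoms. Take Thompson's automaton for $R$, with atoms and their inverses as letters. Its initial state has no incoming transition and its final state has no outgoing one.

The *network* of $R$ has a copy of $V$ for each state. Vertices of the initial and final copies are called *entries* and *exits*. Transitions yield edges as follows.

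- An ε-transition joins the two copies of each term.
- A transition $\mathsf{self}{::}\varphi$ or $[Q]$ does the same, with the edge for $z$ guarded by $z\in\varphi$ or by $z\in\operatorname{src}Q$.
- A transition $\mathit{axis}{::}[Q]$, or its inverse, has one edge per triple. The edge is guarded by $z\in\operatorname{src}Q$, where $z$ is the remaining component of the triple.
- A transition $\mathsf{any}$ joins all of one copy to all of the other through one new vertex.

Then $(x,y)\in[\![R]\!]_G$ exactly when entry $x$ reaches exit $y$ along edges with true guards. The networks of $R$ and of all its tests have total size $O(|G|\,|R|)$.

Introduce a propositional variable "reaches an exit" for each vertex. Exits are facts. Each edge gives a Horn clause that derives its tail from its head and its guard. The guard $z\in\operatorname{src}Q$ is the variable of entry $z$ in the network of $Q$. By induction on the nesting of tests, the least model has the intended meaning. It is computable in linear time [9] and gives $\operatorname{src}R$. Apply this to $R^{-1}/\mathsf{self}{::}a$. ∎

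**Proof of Lemma 2.** We use induction on $R$. Only the axes need attention. By induction, $Q$ is the identity on $\operatorname{src}[\![R]\!]_{G[e]}$.

In each line of Definition 7, the first alternative covers the triples of $G[e]$ that come from a triple of $G$. The alternative for $k$ covers those that come from $e_k$. The factor $u$ links the original predicate to the inherited one. The test $Q$ is applied to the inherited predicate, the object and the subject respectively, as Definition 2 requires.

Since $\tau_e(R)$ occurs only inside a shared test, each symbol contributes constant size. ∎

### A.2 Correctness and completeness of keyword paths

**Proof of Theorem 1.** Let $E_p$ and $H_p$ be the sets of subject–object pairs of the predicate $p$ in $\operatorname{cl}(G)$ and in $G[e(\pi)]$. Write $q\preceq p$ for $(q,p)\in u$. Omitted subscripts are $X_2,Y_2$. By definition,

$$H_p=B_p\ \cup\ g(\mathsf{sp},p)/s^+\ \cup\ g(\mathsf{sc},p)/W^+\ \cup\ g(\mathsf{type},p)/T.\tag{7}$$

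If $q\preceq p$, then $B_q\subseteq B_p$ and $H_q\subseteq H_p$. We also have

$$\Pi(G)=\{p:p\preceq\mathsf{sp}\}.\tag{8}$$

One inclusion follows by induction on the definition of $\Pi(G)$, and the other by induction on the length of an $s$-path. Hence $B_{\mathsf{sp}}=s$.

*Step 1: correctness.* We claim that each $p\in\Pi(G)$ equals $\mathsf{sp}$ or satisfies $(p,\mathsf{sp})\in E_{\mathsf{sp}}$. Suppose that $\langle x,q,y\rangle\in G$ and that the claim holds for $q$ and $y$. Rule (2) gives $(x,y)\in E_{\mathsf{sp}}$, and rule (1) then gives the claim for $x$.

It follows that $s^+\subseteq E_{\mathsf{sp}}$. Thus $q\preceq p$ implies $E_q\subseteq E_p$, and $F_p\subseteq E_p$ for all $p$.

Suppose that $X\subseteq\operatorname{src}E_{\mathsf{type}}$ and $Y\subseteq\operatorname{tgt}E_{\mathsf{type}}$. Then $(x,p)\in O_X$ implies $x\in\operatorname{src}E_p$, and $(y,p)\in I_Y$ implies $y\in\operatorname{tgt}E_p$. Rules (5) and (6) give $M_{X,Y}\subseteq E_{\mathsf{type}}$ and $L_{X,Y}/E_{\mathsf{type}}\subseteq E_{\mathsf{type}}$. Hence $A_{X,Y}\subseteq E_{\mathsf{type}}$. Rules (3) and (4) give $W_{X,Y}^+\subseteq E_{\mathsf{sc}}$ and $T_{X,Y}\subseteq E_{\mathsf{type}}$.

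Apply this successively to $(\emptyset,\emptyset)$, $(X_1,Y_1)$, $(\emptyset,Y_2)$ and $(X_2,Y_2)$. By (7), $H_p\subseteq E_p$. This proves item 1.

*Step 2: three rounds suffice.* We show that

$$\operatorname{src}T\subseteq X_2\quad\text{and}\quad\operatorname{tgt}T\subseteq Y_2.\tag{9}$$

If $T_{\emptyset,\emptyset}$ is empty, then so are the four sets and $T$. Otherwise $X_1$ and $Y_1$ are nonempty.

For any $X,Y$, considering the last $A_{X,Y}$-step of a path gives $\operatorname{tgt}T_{X,Y}=\operatorname{tgt}(M_{X,Y}/B_{\mathsf{sc}}^*)$. This set is monotone in $X$ and $Y$. It depends on them only through $\operatorname{tgt}O_X$ and $\operatorname{tgt}I_Y$, hence only through whether each is empty. It is therefore largest at $(X_1,Y_1)$, which gives $\operatorname{tgt}T\subseteq Y_2$.

Next let $x\in\operatorname{src}T=\operatorname{src}(L^*/M)$. We use induction on the number of $L$-steps in a witnessing path. Every pair in $L\setminus L_{\emptyset,Y_2}$ or in $M\setminus M_{\emptyset,Y_2}$ starts in $X_2$. So we may assume that the first step lies in $M_{\emptyset,Y_2}$ or in $L_{\emptyset,Y_2}$. Recall that $X_2=\operatorname{src}(L_{\emptyset,Y_2}^*/M_{\emptyset,Y_2})$. In the first case, $x\in X_2$ directly. In the second, the step ends in $X_2$ by induction, and so it starts in $X_2$. This proves (9).

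*Step 3: completeness.* Assume $\mathsf{type}\notin\Pi(G)$, that is, $\mathsf{type}\not\preceq\mathsf{sp}$. Since $G\subseteq G[e(\pi)]$, it suffices to show that $G[e(\pi)]$ is closed under the rules.

If $\mathsf{sc}\preceq p$, transitivity of $\preceq$ gives $W\subseteq B_p\cup g(\mathsf{type},p)/A$. If $\mathsf{sp}\preceq p$, then $s\subseteq B_p$. With (7) and $A\subseteq T$, these yield

$$H_p\subseteq(B_p\cup g(\mathsf{type},p)/T)^+,\tag{10}$$

$$H_p\subseteq(F_p\cup g(\mathsf{type},p)/A)/W^*.\tag{11}$$

We can now identify the three keyword relations.

- Since $g(\mathsf{type},\mathsf{sp})$ is empty, (10) gives $H_{\mathsf{sp}}=s^+$.
- If $\mathsf{type}\preceq\mathsf{sc}$, then $A\subseteq W$ and $T\subseteq W^+$. So in all cases (10) gives $H_{\mathsf{sc}}=W^+$.
- Since $F_{\mathsf{type}}\subseteq A$, (11) gives $H_{\mathsf{type}}=T$.

Closure under rules (1), (3) and (4) follows. Rule (2) holds because $H_{\mathsf{sp}}\subseteq{\preceq}$ and $H_p$ is monotone in $p$.

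For rules (5) and (6), let $(x,y)\in H_p$. Apply (9) to the first and last steps of the path given by (10). This gives $(x,p)\in O$ and $(y,p)\in I$. By (11),

$$O/H_{\mathsf{dom}}\subseteq(O/F_{\mathsf{dom}}\cup L/A)/W^*\subseteq A/W^*=H_{\mathsf{type}}.$$

Likewise $I/H_{\mathsf{range}}\subseteq H_{\mathsf{type}}$. Hence $G[e(\pi)]=\operatorname{cl}(G)$.

In particular, $E_{\mathsf{sp}}=s^+$. By (8), $\langle p,\mathsf{sp},\mathsf{sp}\rangle$ is entailed only for $p\in\Pi(G)$, so $G$ is separated. Conversely, if $\mathsf{type}\in\Pi(G)$, then $G$ is not separated, by item 1. ∎

### A.3 Completeness of the rewriting

**Proof of Theorem 2.** *Item 1.* If $G$ is plain, Theorem 1 gives $\Pi(G)\subseteq K\setminus\{\mathsf{type}\}$. The induction defining $\Pi(G)$ thus ends by stage 3, so $\operatorname{src}\pi_3=\Pi(G)$. Apply Theorem 1 and Lemma 2.

*Item 2.* We first eliminate $\mathsf{any}$. A *piece* is either an expression $R$ or a product $\operatorname{src}R\times\operatorname{src}R'$, together with finitely many conditions $R''\neq\emptyset$. All these expressions are free of $\mathsf{any}$. The piece is empty when one of its conditions fails.

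We show by induction that every expression is equivalent, on all graphs, to a finite union of pieces.

- The atom $\mathsf{any}$ is $\operatorname{src}\mathsf{self}\times\operatorname{src}\mathsf{self}$. Filters, unions and inverses are immediate.
- A product composed with an expression is a product. The composition of $\operatorname{src}R_1\times\operatorname{src}R_2$ with $\operatorname{src}R_3\times\operatorname{src}R_4$ is $\operatorname{src}R_1\times\operatorname{src}R_4$ under the condition $[R_2]/R_3\ne\emptyset$.
- Tests and axes depend only on the source of their argument, and they distribute over unions. Conditions move outside. The source of $\operatorname{src}R\times\operatorname{src}R'$ is $\operatorname{src}R$ under the condition $R'\neq\emptyset$.
- In a star, no product is needed twice, since one can go directly from the start of its first use to the end of its last. For each set $J$ of non-product pieces, let $R_J$ be the union of their expressions and $\mathsf{self}$. The star is the finite union of the relations $R_J^*/P_1/R_J^*/\cdots/P_t/R_J^*$, under the conditions of $J$, where $P_1,\dots,P_t$ are distinct product pieces and $t\ge0$.

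Membership of $(x,y)$ in a piece is a conjunction of nested path patterns with fresh variables. These are CPSPARQL patterns [1, Theorem 6].

Now let $e=e(\pi_3)$. Replace each triple pattern $\langle x,p,y\rangle$ of $Q$ by the UNION of

$$\langle x,?q,y\rangle\ \text{AND}\ \langle ?q,u,p\rangle\qquad\text{and}\qquad\langle x,e_k,y\rangle\ \text{AND}\ \langle k,u,p\rangle\quad(k\in K_0).$$

Eliminate $\mathsf{any}$, using different fresh variables for each triple pattern. Each replacement has constant size. Its answers, restricted to the original variables, are those of $\langle x,p,y\rangle$ on $G[e]=\operatorname{cl}(G)$.

No fresh variable is shared by two operands of an original operator, and none occurs in an original filter. Hence restriction to the original variables commutes with AND, UNION, OPT and FILTER. Keeping the SELECT clause of $Q$ gives $Q'$.

*Item 3.* Each added triple is entailed, so $\operatorname{cl}(G^+)=\operatorname{cl}(G)$. Its subject is already in $\Pi(G)$, so $\Pi(G^+)=\Pi(G)$. In $G^+$ this set is reached at stage 1. Thus $G^+$ is separated and $\operatorname{src}[\![\pi_3]\!]_{G^+}=\Pi(G^+)$, which is all that items 1 and 2 used. Finally, each element of $\Pi(G)\setminus\{\mathsf{sp}\}$ is a subject in $G$, so $|G^+|\le2|G|$. ∎

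### A.4 Complexity of evaluation modulo RDFS

**Proof of Theorem 3.** Compute $\Pi(G)$ and apply the test of Theorem 1(2). If $G$ is separated, evaluate $\tau(R)$ on $G^+$ by Lemma 1. ∎

**Proof of Proposition 1.** Adding finitely many constants to $V$ does not affect the preceding proofs.

For a rule $\rho\in\Sigma$, let $t_\rho(v)$ be its conclusion with the variable set to $v$. The values $v$ for which the premise matches form $\operatorname{src}Q_\rho$, where $Q_\rho$ is one axis or inverse axis combined with tests for constants. Let $\hat G$ consist of $G$ and all triples $t_\rho(v)$ with $v\in V$. Then $|\hat G|=O(|G|)$.

For $G\subseteq H\subseteq\hat G$, put $e_H=e(\mathsf{self}{::}\Pi(H))$ and

$$\Gamma(H)=\{t_\rho(v):\rho\in\Sigma,\ v\in\operatorname{src}[\![\tau_{e_H}(Q_\rho)]\!]_H\}.$$

This operator is monotone. Let $G^\circ$ be the least $H\supseteq G$ with $\Gamma(H)\subseteq H$.

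One Horn formula of size $O(|G|)$ computes $G^\circ$. It has a variable "present" for each triple of $\hat G$ and a variable "in $\Pi$" for each term. Its clauses are:

- the facts that the triples of $G$ are present and that $\mathsf{sp}$ is in $\Pi$;
- the clauses of Definition 6 for $\hat G$, each guarded by the presence of its triple;
- the clauses from the proof of Lemma 1 for the expansions of the $Q_\rho$ on $\hat G$, with axis edges also guarded by presence, and with the filter $\Pi$ read from its variables;
- clauses that make $t_\rho(v)$ present when entry $v$ of the network for $\rho$ reaches an exit.

For a fixed set $H$ of present triples, the clauses for $\Pi$ and for the networks compute $\Pi(H)$ and the sets in the definition of $\Gamma(H)$. So the least model marks exactly $G^\circ$ as present, and it is found in linear time.

By Lemma 2 and Theorem 1(1), $G^\circ$ lies in the extended closure of $G$. If $\mathsf{type}\in\Pi(G^\circ)$, that closure contains $\langle\mathsf{type},\mathsf{sp},\mathsf{sp}\rangle$. Otherwise, Theorem 1 shows that $\operatorname{cl}(G^\circ)$ omits this triple and is closed under $\Sigma$. It then equals the extended closure, and Theorem 3 applies to $G^\circ$. ∎

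### A.5 Equivalence with Dyck reachability

**Proof of Theorem 5.** *Item 1.* Let $D$ be a labelled graph. Regard its vertices and a new symbol $\bot$ as ordinary URIs. The graph $G_D$ contains $\langle\mathsf{type},\mathsf{sp},\mathsf{sp}\rangle$ and one triple for each edge $x\to y$:

| Label | ε | ( | ) | [ | ] |
|---|---|---|---|---|---|
| Triple | $\langle x,\mathsf{sp},y\rangle$ | $\langle x,y,\bot\rangle$ | $\langle x,\mathsf{dom},y\rangle$ | $\langle\bot,y,x\rangle$ | $\langle x,\mathsf{range},y\rangle$ |

We claim that, for vertices $x,y$ of $D$, the graph $G_D$ entails $\langle x,\mathsf{sp},y\rangle$ exactly when a nonempty balanced walk leads from $x$ to $y$.

(⇐) We use induction on the walk. An ε-edge is immediate, and a concatenation of two nonempty balanced walks uses rule (1). Otherwise the walk consists of an opening edge $x\to v$, a possibly empty balanced walk from $v$ to $w$, and a matching closing edge $w\to y$.

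For round brackets, we have $\langle x,v,\bot\rangle$, hence $\langle x,w,\bot\rangle$ by induction and rule (2). Rule (5) gives $\langle x,\mathsf{type},y\rangle$, and rule (2) gives $\langle x,\mathsf{sp},y\rangle$. Square brackets use rule (6) in the same way.

(⇒) Extend $D$ to $D'$ by the vertex $\bot$, with edges of both opening labels from $\bot$ to every vertex of $D$. No edge enters $\bot$, so walks that start in $D$ are unchanged. Let $Z$ be the set of pairs joined by a nonempty balanced walk in $D'$. Let $H$ consist of:

- the triples of $G_D$;
- $\langle x,\mathsf{sp},y\rangle$ and $\langle x,\mathsf{type},y\rangle$ for $(x,y)\in Z$;
- $\langle x,w,y\rangle$ whenever $\langle x,v,y\rangle\in G_D$ and $(v,w)\in Z$.

Since $Z$ is transitive, $H$ is closed under rules (1) and (2). Rules (3) and (4) do not apply.

Consider $\langle x,w,y\rangle\in H$ with $w$ a vertex of $D$. It comes from some $\langle x,v,y\rangle\in G_D$ with $v=w$ or $(v,w)\in Z$. In $D'$ there is an edge $x\to v$ labelled "(" and an edge $y\to v$ labelled "[". Hence $\langle w,\mathsf{dom},a\rangle\in H$ implies $(x,a)\in Z$, and $\langle w,\mathsf{range},a\rangle\in H$ implies $(y,a)\in Z$. So $H$ is closed under rules (5) and (6).

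Thus $\operatorname{cl}(G_D)\subseteq H$. This proves the claim and shows that $G_D\in\mathcal G_{\mathsf{type}}$.

*Item 2.* Put $Q_{\mathsf{sp}}=(\mathsf{next}{::}\mathsf{sp})^+$, $Q_{\mathsf{sc}}=(\mathsf{next}{::}\mathsf{sc})^+$ and

$$Q_{\mathsf{type}}=\mathsf{next}{::}\mathsf{type}/\mathsf{next}{::}\mathsf{sc}\ \mid\ \mathsf{edge}/\mathsf{next}{::}\mathsf{dom}\ \mid\ \mathsf{node}^{-1}/\mathsf{next}{::}\mathsf{range}.$$

Let $e$ be the least solution on $G$ of the monotone equations $e_k=\tau_e(Q_k)$, for $k\in K_0$. By Lemma 2 they read $e_k=[\![Q_k]\!]_{G[e]}$. Induction on the stages gives $G[e]\subseteq\operatorname{cl}(G)$. The equations make $G[e]$ closed under rules (1) and (3)–(6). They also put its $\mathsf{sp}$-pairs in $e_{\mathsf{sp}}$, which gives rule (2). Hence $G[e]=\operatorname{cl}(G)$, and it remains to evaluate $\tau_e(R)$.

Build the networks of $\tau_e(R)$, of the three right-hand sides, of their inverses, and of all their tests. Resolve the filters and label the edges by ε. Then treat recursion and tests as follows.

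- A transition $e_k$ or $e_k^{-1}$ receives its own pair of brackets. For each term $v$, an opening edge leads from the copy of $v$ before the transition to entry $v$ of the corresponding network. A closing edge leads from exit $v$ of that network to the copy of $v$ after the transition.
- The network of each test $Q$ receives a new vertex $h_Q$, with an ε-edge from every exit. An edge $\alpha\to\beta$ guarded by $z\in\operatorname{src}Q$ receives its own pair of brackets. It is replaced by an opening edge from $\alpha$ to entry $z$ of $Q$ and a closing edge from $h_Q$ to $\beta$.

In each network, a balanced walk leads from entry $x$ to exit $y$ exactly when $(x,y)$ satisfies its expression under $e$. For the forward direction, split the walk into ε-edges and matched pairs, and use induction on its length. Each matched pair returns to the transition or edge that it left, because its brackets are private. For the converse, use induction on the stage of the least solution and, within a stage, on the nesting of tests.

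There are $O(N)$ edges and pairs of brackets. Encode the opening brackets by distinct binary words of one length $O(\log N)$, and the closing brackets by the reversed words. This leaves two pairs of brackets. ∎

### A.6 Inexpressibility

A formula mentions finitely many filters. We choose all ordinary URIs from an infinite set on which each of these filters is constant.

**Lemma 3 (Valuation bound [6]).** *Let $p$ be prime. Let $q\in\mathbb F_p[z]$ be a nonzero linear combination of at most $k$ polynomials $z^\ell(z-1)^i$ with $\ell\le a$ and $\ell+i<p$. Then $z^{a+k^2}$ does not divide $q$.*

**Proof.** Write $q=\sum_{t=1}^jc_tf_t$, where $j\le k$, the polynomials $f_t=z^{\ell_t}(z-1)^{i_t}$ are linearly independent, and $c_1\neq0$.

Their Wronskian $w$ is nonzero. Indeed, their span has a basis of monic polynomials with distinct degrees below $p$. The leading coefficient of the Wronskian of that basis is the Vandermonde determinant of the degrees.

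Put $c=\binom j2$. Then $\deg w\le\sum_t(\ell_t+i_t)-c$ and $\operatorname{ord}_1w\ge\sum_ti_t-c$. Hence $\operatorname{ord}_0w\le\sum_t\ell_t$. On the other hand, $c_1w$ is the Wronskian of $q,f_2,\dots,f_j$, so $\operatorname{ord}_0w\ge\operatorname{ord}_0q+\sum_{t\ge2}\ell_t-c$. Therefore $\operatorname{ord}_0q\le\ell_1+c<a+k^2$. ∎

**Proof of Theorem 4.** *Item 1.* Take a large $h$ and a prime $p$ with $h<p\le2h$. A *cell* is a pair $v=(\ell,i)$ of nonnegative integers with $\ell+i\le h$. Its *level* is $\ell$. Use an ordinary term $v^a$ for each cell $v$ and each $a\in\mathbb F_p$. Let $G$ consist of all triples

$$\langle(0,i)^0,\mathsf{sp},\mathsf{sp}\rangle\qquad\text{and}\qquad\langle(\ell+1,i)^{a+b},\ (\ell,i)^a,\ (\ell,i+1)^b\rangle .$$

The set of triples with shapes $\langle *,*,*\rangle$, $\langle *,\mathsf{sp},*\rangle$ and $\langle *,\mathsf{sp},\mathsf{sp}\rangle$ is closed under the rules. Hence $G\in\mathcal G_*$. The set $\Pi(G)$ consists of $\mathsf{sp}$ and the terms $v^0$. Let $t=(h,0)$. By Theorem 1, a rewriting must accept $(t^0,\mathsf{sp})$ and reject $(t^1,\mathsf{sp})$.

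The universe has size $O(h^3)$. By repeated squaring, a fixed formula with transitive closures is equivalent on this universe to a first-order formula of quantifier depth $r=O(\log h)$. It therefore suffices to show that Duplicator wins the $r$-round Ehrenfeucht–Fraïssé game [15] on $(G,t^0,\mathsf{sp})$ and $(G,t^1,\mathsf{sp})$.

Put $f_{(\ell,i)}=z^\ell(z-1)^i$, so that $f_{(\ell+1,i)}=f_{(\ell,i)}+f_{(\ell,i+1)}$. A linear form $\lambda$ on $\mathbb F_p[z]$ defines a *shift*, which fixes the keywords and maps $v^a$ to $v^{a+\lambda(f_v)}$. A shift is a bijection that permutes the triples of the second kind. It is thus a partial isomorphism on any set of terms whose cells of level 0 satisfy $\lambda(f_v)=0$.

At most $k=r+1$ cells are chosen during the game, counting $t$. Duplicator maintains a form $\lambda$ and a threshold $\theta$ with two properties:

- the position is a restriction of the shift by $\lambda$;
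- $\lambda(f_v)=0$ for every chosen cell $v$ of level less than $\theta$.

Initially $\theta=h$ and $\lambda(f_t)=1$. Keywords are answered by themselves.

Suppose that Spoiler chooses an ordinary term, and count its cell as chosen. Consider the $k+1$ consecutive blocks of $k^2$ levels just below $\theta$. One of them, say $a+1,\dots,a+k^2$, contains no chosen cell.

By Lemma 3, the span of the $f_v$ for chosen cells of level at most $a$ meets the multiples of $z^{a+k^2}$ only in 0. So some form $\lambda'$ vanishes on this span and agrees with $\lambda$ on these multiples. It agrees with $\lambda$ on every previously chosen cell: those above the block give multiples of $z^{a+k^2}$, and on those below it both forms vanish. Duplicator answers by the shift of $\lambda'$, or by its inverse, and continues with $\lambda'$ and $\theta=a+1$.

Each round lowers $\theta$ by at most $(k+1)k^2$. For large $h$ we have $h>r(k+1)k^2$. So $\theta$ stays positive and Duplicator wins.

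*Item 2.* For a nonempty word $w$ of round brackets, let $D_w$ be the path that spells $w$. The structure $G_{D_w}$ of Appendix A.5 is first-order interpretable in $w$, using the positions of $w$ and a fixed number of additional elements. Apply a monadic second-order rewriting to the two ends of the path. This defines the nonempty balanced words in monadic second-order logic. By Büchi's theorem [15] every language so definable is regular, but this one is not.

Finally, $\mathrm{FO(TC^1)}$ is contained in both logics. ∎

### A.7 Cost of preprocessing

**Proof of Theorem 6.** Let $n\ge2$ be a power of two, $k=6\log_2n$ and $d=k^2$. Choose $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n\in\{0,1\}^d$, with each bit equal to 1 independently with probability $1/k$. Call $(i,j)$ *orthogonal* if $\alpha_i$ and $\beta_j$ have no common 1.

A pair is orthogonal with probability $(1-k^{-2})^{k^2}\ge1/4$. Hence, with probability at least $1/7$, at least $n^2/8$ pairs are orthogonal.

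Fix $k$ indices on each side. A given coordinate has a 1 on both sides with probability $(1-(1-1/k)^k)^2>1/3$. The probability that some $k\times k$ rectangle consists of orthogonal pairs is therefore at most

$$n^{2k}(2/3)^{k^2}\le2^{k^2/3-k^2/2}\le1/64.$$

Fix vectors with at least $n^2/8$ orthogonal pairs and no such rectangle.

Build $D$ around a central vertex. For each $i$, a path of length $d$ from a vertex $a_i$ to the centre spells $\alpha_i$, with "(" for 0 and "[" for 1. For each $j$, a chain of $d$ steps leads from the centre to a vertex $b_j$ and treats the coordinates in reverse order. Each step has an edge ")". It also has an edge "]" if $\beta_j$ is 0 in that coordinate.

A balanced walk leads from $a_i$ to $b_j$ exactly when $(i,j)$ is orthogonal. Let $G=G_D$. It has $m=\Theta(nk^2)$ triples.

Given $G'$ and $R$, keep the edges with true guards in the network of $R$ on $G'$. There are $O(|G'|\,|R|)$ of them. Call the entries $a_i$ *sources* and the exits $b_j$ *sinks*. A source reaches a sink exactly when the pair is orthogonal. So no vertex is both reached by $k$ sources and able to reach $k$ sinks.

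For each orthogonal pair, fix a path. Charge the pair to the last edge of the path whose tail is reached by fewer than $k$ sources. Such an edge exists, since no edge enters a source. Its head is either the sink or a vertex reached by at least $k$ sources. In both cases the head reaches fewer than $k$ sinks. Each edge is thus charged fewer than $k^2$ times, and

$$|G'|\,|R|=\Omega(n^2/k^2)=\Omega(m^2/\log^6m).$$

For the general upper bound, add the $O(m^2)$ entailed $\mathsf{sp}$-triples to $G$ and take $R=\mathsf{next}{::}\mathsf{sp}$. For separated graphs, use Theorem 2(3). ∎

### A.8 The classification

**Proof of Theorem 7.** In the first row, all graphs of $\mathcal C$ are plain. In the second, they are separated and $\mathcal G_*\subseteq\mathcal C$. In the third, $\mathcal G_{\mathsf{type}}\subseteq\mathcal C$. The columns on rewriting and evaluation follow from Theorems 2–5.

Triple entailment is always in P, since the closure has at most $|V|^3$ triples. On plain graphs it is decided by $\tau(\mathsf{next}{::}p)$, which is a fixed expression apart from the constant $p$. Guessing paths in its networks, with bounded nesting, uses logarithmic space. Directed reachability along $\mathsf{sc}$-triples gives NL-hardness already on genuine graphs.

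For P-hardness we use path systems, following [8]. A path system has axioms and rules "$x$ follows from $y$ and $z$". Deciding whether an element is derivable is P-complete [7]. Encode an axiom $x$ by $\langle x,\mathsf{sp},\mathsf{sp}\rangle$ and a rule by $\langle x,y,z\rangle$. As in Appendix A.6, the resulting graph lies in $\mathcal G_*$. By Theorem 1, it entails $\langle x,\mathsf{sp},\mathsf{sp}\rangle$ exactly when $x$ is derivable.

Composing this reduction with Theorem 5(2), for $R=\mathsf{next}{::}\mathsf{sp}$, and then with Theorem 5(1) gives P-hardness on $\mathcal G_{\mathsf{type}}$. All three constructions are computable in logarithmic space. ∎
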